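# A Short Proof of the Worst Case Complexity of Direct Search under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dodangeh and Vicente showed that directional direct search with sufficient decrease, applied to a smooth convex function, finds a gradient of norm at most $\epsilon$ within $\mathcal{O}(\epsilon^{-1})$ iterations. We give a short proof of their theorem. The interval of function values crossed by a successful iteration contributes at least a fixed amount to a single convergent integral, so the value of that integral bounds the number of such iterations. No preliminary rate for the function values is needed, and the run is not divided into phases.

The proof covers the whole class of methods, with search steps, step size increases, and any exponent $p>1$ in the forcing function. Its constants are no larger than the original ones. The same lemma yields the sublinear rate for function values and the r-linear rate under strong convexity.

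**Keywords:** Derivative-free optimization, direct search, worst case complexity, convexity, variable drift.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is convex and continuously differentiable, and only its values are available. A directional direct-search method samples $f$ around the current point, at a distance governed by a step size $\alpha$. It moves if it finds a decrease larger than $\mathcal{C}\alpha^p$, and otherwise it reduces $\alpha$ (see [8]).

The worst case complexity (WCC) of these methods was first studied by Vicente [12]. He proved, without convexity, that for $p=2$ a gradient of norm at most $\epsilon$ is found in $\mathcal{O}(\epsilon^{-2})$ iterations. Dodangeh and Vicente [1, Theorem 4.2] lowered the bound to $\mathcal{O}(\epsilon^{-1})$ for convex functions, and treated every $p>1$. Their proof first obtains a rate for the function values from a recurrence over blocks of iterations. It then splits the run at the median successful iteration and balances estimates for the two halves.

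Konečný and Richtárik [9] gave a much shorter analysis of a restricted method, in which $p=2$ and the step size never increases. Dzahini, Rinaldi, Royer, and Zeffiro [3, Theorem 2.3] sketched a unified argument for $p=2$ that allows increases; in the convex case it concerns function values. Garmanjani [4] established an $\mathcal{O}(\epsilon^{-1})$ gradient bound for nonlinear stepsize control methods.

In this paper we prove the full theorem of [1] with one count. Until the target is reached, the norm of the gradient exceeds $\epsilon$, and by convexity it is also at least a multiple of the optimality gap. We use the maximum of these two lower bounds throughout the run, instead of using them in separate stages. Counting the successful iterations then amounts to evaluating an elementary integral.

Several ingredients are borrowed. The gradient estimate at unsuccessful iterations is classical [2, 8], and the handling of step sizes follows [12]. Monotone lower bounds for the gradient norm are used, one at a time, in [3]. Bounding a number of steps by the integral of the reciprocal of the progress per step is the principle of the variable drift theorem (see [6, 7, 10]). Steps of a gradient method are also counted per unit of decrease in the recent preprint [13]. Our contribution is the observation that this principle, applied to the maximum of the two bounds, replaces both stages of the proof in [1] with no loss in the constants. Apart from textbook inequalities for smooth and convex functions, everything we use is proved below.

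Section 2 illustrates the idea on the gradient method, and Section 3 presents the algorithm. The main theorem is proved in Section 4, and strong convexity is treated in Section 5. Section 6 compares the proof with earlier ones, and Section 7 concludes. Norms are Euclidean. We write $X_*$ for the set of minimizers, $f_*$ for the optimal value, $L_f(x_0)=\{x: f(x)\le f(x_0)\}$, and

$$g_k=\nabla f(x_k),\qquad \Delta_k=f(x_k)-f_*.$$

## 2 WCC of the gradient method by integration

This section is only motivation. Suppose that a sequence of iterates satisfies, for some $\nu,R>0$,

$$\Delta_k-\Delta_{k+1}\ \ge\ \frac{\|g_k\|^2}{2\nu},\qquad \Delta_k\ \le\ R\|g_k\|. \tag{2}$$

These are the usual estimates for the gradient method with step $1/\nu$ on a convex function with $\nu$-Lipschitz gradient [11, Section 2.1.5].

Let $\phi(t)=\max\{\epsilon,t/R\}$. If $\|g_k\|>\epsilon$, then $\|g_k\|\ge\phi(t)$ for all $t\le\Delta_k$. The integral of $\phi^{-2}$ over $[\Delta_{k+1},\Delta_k]$ is therefore at least $1/(2\nu)$. These intervals do not overlap, so $N$ such iterations can occur only if

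$$\frac{N}{2\nu}\ \le\ \int_0^\infty\frac{dt}{\max\{\epsilon,t/R\}^2}\ =\ \frac{2R}{\epsilon}.$$

In direct search, the decrease at a successful iteration is controlled by the gradient at an earlier iterate. This does not affect the argument, because the gap at that iterate is no smaller and $\phi$ is nondecreasing.

## 3 The class of direct-search methods

The method is that of [1], with forcing function $\mathcal{C}\alpha^p$.

**Algorithm 3.1 (Directional direct search)**

Fix $x_0\in\mathbb{R}^n$, $\alpha_0>0$, $\mathcal{C}>0$, $p>1$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. At iteration $k=0,1,\ldots$, call a point $x$ *acceptable* if $f(x)<f(x_k)-\mathcal{C}\alpha_k^p$.

1. **Search.** Test any finite, possibly empty, set of points.
2. **Poll.** If none of them is acceptable, select a finite set of directions $D_k$. Test the points $x_k+\alpha_kd$, $d\in D_k$, with the option of stopping once an acceptable one is found.
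3. **Update.** If an acceptable point was found, the iteration is *successful*: take such a point as $x_{k+1}$, and take $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. Otherwise it is *unsuccessful*: take $x_{k+1}=x_k$ and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

The first assumption bounds the lengths of the directions and the cosine measure of $D_k$.

**Assumption 3.1** *There are positive constants $d_{\min}$, $d_{\max}$, and $\mathrm{cm}_{\min}$ such that, for all $k$, every $d\in D_k$ satisfies $d_{\min}\le\|d\|\le d_{\max}$, and every $v\in\mathbb{R}^n$ admits some $d\in D_k$ with $v^\top d\ge \mathrm{cm}_{\min}\|v\|\|d\|$.*

**Assumption 3.2** *The function $f$ is convex and continuously differentiable, $X_*$ is nonempty, and $\nabla f$ is Lipschitz continuous on $L_f(x_0)$ with constant $\nu>0$.*

Let $M$ be any upper bound on the step sizes. Such a bound is assumed in [1] for $p\ne2$, but one always exists. The step size grows only at a successful iteration, where $\mathcal{C}\alpha_k^p<\Delta_0$, so $M=\max\{\alpha_0,\gamma(\Delta_0/\mathcal{C})^{1/p}\}$ will do. Define

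$$q=\min(1,p-1),\qquad \hat p=\frac pq\ge2,\qquad \omega_g=\frac{\mathrm{cm}_{\min}}{\frac{\nu}{2}d_{\max}M^{1-q}+\mathcal{C}d_{\min}^{-1}M^{p-1-q}}. \tag{3}$$

For $p=2$, the constant $\omega_g$ does not involve $M$.

The next estimate is the classical one of [2, 8]. Its proof is arranged so that poll points may lie outside the set where $\nabla f$ is Lipschitz continuous.

**Lemma 3.1** *Under Assumptions 3.1 and 3.2, every unsuccessful iteration $k$ satisfies $\omega_g\|g_k\|\le\alpha_k^q$.*

**Proof.** Assume $g_k\neq0$, and take $d\in D_k$ with $-g_k^\top d\ge\mathrm{cm}_{\min}\|g_k\|\|d\|$. Let $t$ be the largest number in $[0,\alpha_k]$ with $f(x_k+td)\le f(x_k)$. Then $t>0$, since $d$ is a descent direction, and the segment from $x_k$ to $x_k+td$ lies in $L_f(x_0)$ by convexity. Either $t=\alpha_k$, and $x_k+td$ was rejected, or $f(x_k+td)=f(x_k)$. In both cases

$$-t\,\mathcal{C}\alpha_k^{p-1}\ \le\ f(x_k+td)-f(x_k)\ \le\ -t\,\mathrm{cm}_{\min}\|g_k\|\|d\|+\frac\nu2t^2\|d\|^2.$$

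Dividing by $t\|d\|$ gives $\mathrm{cm}_{\min}\|g_k\|\le\frac\nu2d_{\max}\alpha_k+\mathcal{C}d_{\min}^{-1}\alpha_k^{p-1}$. Now factor out $\alpha_k^q$ and use $\alpha_k\le M$. $\square$

## 4 WCC of direct search for convex functions

We add the condition on the initial level set that is used in [1].

**Assumption 4.1** *Assumptions 3.1 and 3.2 hold, and $R=\sup_{y\in L_f(x_0)}\mathrm{dist}(y,X_*)$ is finite.*

We leave aside the trivial case $x_0\in X_*$, so that $R>0$. If $x_*$ is the minimizer closest to $x_k$, convexity gives

$$\Delta_k\ \le\ g_k^\top(x_k-x_*)\ \le\ R\|g_k\|. \tag{4}$$

As long as all iterations are successful, each of them lowers $f$ by more than $\mathcal{C}\alpha_0^p$. Hence there is a first unsuccessful iteration $k_0$, and

$$k_0\ \le\ \frac{\Delta_0}{\mathcal{C}\alpha_0^p}. \tag{5}$$

The bounds will be written in terms of

$$\omega=\mathcal{C}\beta_1^p\omega_g^{\hat p},\qquad \sigma=1-\log_{\beta_2}\gamma\ \ge1,\qquad \lambda(s)=\log_{\beta_2}\frac{\beta_1(\omega_gs)^{1/q}}{\alpha_{k_0}}\quad(s>0). \tag{6}$$

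The constants $\hat p$, $\omega_g$, and $\omega$ are the same as in [1].

### 4.1 Counting the iterations

All our bounds come from the following lemma, for different choices of $\phi$.

**Lemma 4.1** *Let Assumptions 3.1 and 3.2 hold, and let $N\ge k_0$. Let $\phi$ be a positive nondecreasing function on $[\Delta_N,\infty)$ such that $\|g_k\|\ge\phi(\Delta_k)$ for $k_0\le k\le N$. Then the number $S$ of successful iterations among $k_0,\ldots,N-1$ satisfies*

$$S\ \le\ \frac1\omega\int_{\Delta_N}^{\Delta_{k_0}}\frac{dt}{\phi(t)^{\hat p}}, \tag{7}$$

*and*

$$N\ \le\ k_0+\sigma S+\lambda(\phi(\Delta_N)). \tag{8}$$

**Proof.** For $k_0\le k\le N$, let $j$ be the last unsuccessful iteration with $j\le k$. Successful iterations do not reduce the step size, so Lemma 3.1 and $\Delta_j\ge\Delta_k$ give

$$\alpha_k\ \ge\ \beta_1\alpha_j\ \ge\ \beta_1(\omega_g\|g_j\|)^{1/q}\ \ge\ \beta_1(\omega_g\phi(\Delta_k))^{1/q}. \tag{9}$$

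If $k<N$ is successful, it follows that

$$\Delta_k-\Delta_{k+1}\ >\ \mathcal{C}\alpha_k^p\ \ge\ \omega\,\phi(\Delta_k)^{\hat p}. \tag{10}$$

Since $\phi$ is nondecreasing, the integral of $\phi^{-\hat p}$ over $[\Delta_{k+1},\Delta_k]$ is then at least $\omega$. These intervals do not overlap, which proves (7).

The update rules give $\alpha_N\le\alpha_{k_0}\gamma^S\beta_2^{N-k_0-S}=\alpha_{k_0}\beta_2^{N-k_0-\sigma S}$. Comparing this with (9) for $k=N$ and taking logarithms proves (8). $\square$

### 4.2 WCC bounds

If $\|g_{k_0}\|\le\epsilon$, then (5) already bounds the number of iterations needed. The remaining case is the main theorem.

**Theorem 4.1** *Let Assumption 4.1 hold, let $\epsilon\in(0,1)$, and suppose that $\|g_{k_0}\|>\epsilon$. Then there is a first index $\bar k>k_0$ with $\|g_{\bar k}\|\le\epsilon$, and*

$$\bar k\ \le\ k_0+1+\frac{\hat p}{\hat p-1}\,\frac{\sigma R}{\omega}\,\epsilon^{1-\hat p}+\lambda(\epsilon). \tag{11}$$

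*In particular, $\bar k\le\kappa_3\epsilon^{1-\hat p}+\kappa_4$, where*

$$\kappa_3=\frac{2\sigma R}{\omega}+\frac1{\ln(1/\beta_2)},\qquad \kappa_4=\frac{\Delta_0}{\mathcal{C}\alpha_0^p}+\sigma+\lambda(1).$$

**Proof.** Let $N\ge k_0$ be such that $\|g_k\|>\epsilon$ for $k_0\le k\le N$. By (4), Lemma 4.1 applies with $\phi(t)=\max\{\epsilon,t/R\}$, and

$$\omega S\ \le\ \int_0^{R\epsilon}\frac{dt}{\epsilon^{\hat p}}+\int_{R\epsilon}^\infty\frac{R^{\hat p}\,dt}{t^{\hat p}}\ =\ \frac{\hat p}{\hat p-1}\,R\,\epsilon^{1-\hat p}.$$

Since $\lambda$ is decreasing, $\lambda(\phi(\Delta_N))\le\lambda(\epsilon)$. Thus (8) bounds $N+1$ by the right-hand side of (11). So $\bar k$ exists, and $N=\bar k-1$ gives (11).

For the second form, note that $\ln u<u$ implies

$$(\hat p-1)\log_{\beta_2}s\ =\ \frac{\ln (s^{1-\hat p})}{\ln(1/\beta_2)}\ <\ \frac{s^{1-\hat p}}{\ln(1/\beta_2)}\qquad(s>0). \tag{12}$$

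As $1/q\le(p-q)/q=\hat p-1$ and $\epsilon<1$, we have $\lambda(\epsilon)\le\lambda(1)+(\hat p-1)\log_{\beta_2}\epsilon$. Insert this in (11), and use (12), (5), $1\le\sigma$, and $\hat p/(\hat p-1)\le2$. $\square$

Since $\sigma=\log_{\beta_2}(\beta_2/\gamma)$ and $1/\ln(1/\beta_2)=-\log_{\beta_2}e$, the constants $\kappa_3$ and $\kappa_4$ are exactly those of [1, Theorem 4.2]. The bound (11) is slightly sharper: it keeps the logarithmic term as a logarithm, and $\hat p/(\hat p-1)<2$ when $p\neq2$.

The condition $\|g_{k_0}\|>\epsilon$ is also present in [1], where it appears in Lemmas 4.3 and 4.4. It cannot simply be omitted, because $\kappa_4\to-\infty$ when $x_0\in X_*$ and $\alpha_0\to0$.

We now count function evaluations. The constants in $\mathcal{O}(\cdot)$ may depend on $R$, $\Delta_0$, and the parameters of the algorithm, but not otherwise on $n$, $\nu$, or $\epsilon$. We take $\nu\ge1$, enlarging it if necessary.

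**Corollary 4.1** *Let Assumption 4.1 hold. Suppose that $1/\mathrm{cm}_{\min}=\mathcal{O}(\sqrt n)$ and that each iteration evaluates $f$ at $\mathcal{O}(n)$ points. Then an iterate with $\|g_k\|\le\epsilon\in(0,1)$ is found within*

$$\mathcal{O}\big(n^{(\hat p+2)/2}\nu^{\hat p}\epsilon^{1-\hat p}\big)$$

*function evaluations. For $p=2$ this is $\mathcal{O}(n^2\nu^2\epsilon^{-1})$.*

**Proof.** By (3), $1/\omega_g=\mathcal{O}(\sqrt n\,\nu)$. Hence $\kappa_3=\mathcal{O}((\sqrt n\,\nu)^{\hat p})$ and, as $\alpha_{k_0}\le M$, $\kappa_4\le\mathcal{O}(1+\ln(\sqrt n\,\nu))$. Multiply the iteration bound, given by (5) or by Theorem 4.1, by the cost of an iteration. $\square$

### 4.3 Global rate on function values

The rate for the function values was not needed above, but it follows from the same lemma.

**Theorem 4.2** *Let Assumption 4.1 hold, and set*

$$\kappa_1=\frac{\sigma R^{\hat p}}{(\hat p-1)\omega}+\frac1{\ln(1/\beta_2)},\qquad \kappa_2=\frac{\Delta_0}{\mathcal{C}\alpha_0^p}+\lambda(\Delta_0/R)-(\hat p-1)\log_{\beta_2}\Delta_0.$$

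*Then $\Delta_k^{\hat p-1}<\kappa_1/(k-\kappa_2)$ for all $k\ge k_0$ with $k>\kappa_2$.*

**Proof.** We may assume $\Delta_k>0$. Lemma 4.1 with $N=k$ and $\phi(t)=t/R$ gives

$$k\ \le\ k_0+\frac{\sigma R^{\hat p}}{(\hat p-1)\omega}\Delta_k^{1-\hat p}+\lambda(\Delta_0/R)+\frac1q\log_{\beta_2}\frac{\Delta_k}{\Delta_0}.$$

The last logarithm is nonnegative, so $1/q$ may be replaced by $\hat p-1$. Then (5), and (12) with $s=\Delta_k$, yield $k<\kappa_2+\kappa_1\Delta_k^{1-\hat p}$. $\square$

This is [1, Theorem 4.1], with the same $\kappa_2$ and with the first term of $\kappa_1$ divided by $\hat p-1\geq 1$.

## 5 Global rate under strong convexity

Let $p=2$, and let $f$ be strongly convex with constant $\mu>0$ and minimizer $x_*$. We use the standard inequalities

$$\frac\mu2\|x_k-x_*\|^2\ \le\ \Delta_k\ \le\ \frac{\|g_k\|^2}{2\mu}. \tag{13}$$

Applying $(a+b)^2\ge4ab$ to the denominator in (3) shows that $\omega\le\beta_1^2/(2\nu)$. Since $\mu\le\nu$, the number $\theta=1-2\mu\omega$ lies in $(0,1)$.

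**Theorem 5.1** *Let Assumptions 3.1 and 3.2 hold, with $p=2$ and $f$ strongly convex with constant $\mu$. Then, for all $k\ge k_0$,*

$$\frac\mu2\|x_k-x_*\|^2\ \le\ \Delta_k\ \le\ \Delta_{k_0}\,e^{-(k-\kappa)/\tau},$$

*where*

$$\tau=\frac{\sigma}{\ln(1/\theta)}+\frac1{2\ln(1/\beta_2)},\qquad \kappa=k_0+\lambda\big(\sqrt{2\mu\Delta_{k_0}}\big).$$

**Proof.** We may assume $\Delta_k>0$. By (13), Lemma 4.1 applies with $N=k$ and $\phi(t)=\sqrt{2\mu t}$. Inequality (10) now says that each of the $S$ successful iterations multiplies the gap by at most $\theta$. Hence $S\le\log_\theta(\Delta_k/\Delta_{k_0})$, and (8) gives

$$k\ \le\ \kappa+\sigma\log_\theta\frac{\Delta_k}{\Delta_{k_0}}+\frac12\log_{\beta_2}\frac{\Delta_k}{\Delta_{k_0}}\ =\ \kappa+\tau\ln\frac{\Delta_{k_0}}{\Delta_k}.$$

Rearranging and using (13) completes the proof. $\square$

The convergence factors, $e^{-1/\tau}$ for the function values and $e^{-1/(2\tau)}$ for the iterates, equal those of [1, Theorem 5.1].

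## 6 A comparison with earlier proofs

Our proof of Theorem 4.1 shares with [1] the estimate at unsuccessful iterations, the inequalities (4) and (5), and the handling of step sizes. The difference lies in the count of successful iterations, which is where convexity gains a power of $\epsilon$. In [1, Lemmas 4.1 and 4.3] this count has four parts:

1. a recurrence for the gap over blocks delimited by unsuccessful iterations;
2. its solution by passing to reciprocals;
3. a second summation over the later part of the run;
4. the choice of a splitting index that balances the two estimates.

Here all four are replaced by (10) and one integral.

The shortest complete earlier analysis that we know is that of [9]. It assumes $p=2$, $\gamma=1$, $\beta_1=\beta_2=1/2$, a fixed set of unit directions, no search step, and an initialization at which polling fails. The run then falls into consecutive phases with step sizes $\alpha_0/2^j$, whose lengths are bounded one by one and summed. That structure is lost when the step size may increase, so the analysis does not give the theorem of [1]. Our argument needs none of these restrictions and no phases. In the setting of [9] one has $\sigma=1$, and it reduces to two remarks: each success uses at least $\omega$ of an integral equal to $2R/\epsilon$, and each failure halves a step size that (9) bounds from below.

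The sketch in [3] sorts the iterations into three types and refers to the analysis of the gradient method for the final count. For convex functions it gives $\Delta_k\le\epsilon$ after $\mathcal{O}(\epsilon^{-1})$ iterations. Combined with the usual inequality $\|g_k\|^2\le2\nu\Delta_k$, this yields only $\mathcal{O}(\epsilon^{-2})$ for the gradient. A further argument would be needed to reach Theorem 4.1, and the choice $\phi(t)=\max\{\epsilon,t/R\}$ makes it unnecessary.

## 7 Conclusions

The convex WCC bound for direct search can be proved in the same way as the non-convex one. With the constant function $\phi=\epsilon$, inequality (7) is the count of [12], in which the total decrease is divided by the decrease per successful iteration. Convexity allows $\epsilon$ to be replaced by $\max\{\epsilon,t/R\}$. For $p=2$, this changes the bound on the integral from $\Delta_0/\epsilon^2$ to $2R/\epsilon$, which accounts for the whole improvement obtained in [1].
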